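\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{exmp}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\slGCM}{\mathbf{slGCM}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\dto}{\overset{d}{\to}}

\title{A Short Proof of the Generalized Limit Theorem\\ for Isotonic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotone regression function can be estimated by least squares alone. Mallick, Sarkar, and Kuchibhotla described the pointwise limit of this estimator for triangular arrays with general local behavior: it is the slope at zero of the greatest convex minorant of a Brownian motion with a convex drift. We give a short proof that needs no localization, no preliminary rate, and no empirical process or argmax theory. It rests on one observation: a line below the limit process, if lowered slightly, eventually lies below the whole cumulative sum diagram. The growth and continuity conditions on the local shape turn out to be superfluous. We also make explicit a Lindeberg condition that the original proof uses tacitly and without which the statement is false.
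\end{abstract}

\section{Introduction}

When a regression function is known to be monotone, it can be estimated without choosing a bandwidth or a penalty. Let $(X_i,Y_i)$, $1\le i\le n$, be a random sample from a law on $\R^2$ that may depend on $n$. Let $f_{0,n}(x)=\E[Y_i|X_i=x]$ be non-decreasing, and put $\xi_i=Y_i-f_{0,n}(X_i)$. The isotonic least squares estimator (LSE) $\widehat f_n$ is any minimizer of
\[
\sum_{i=1}^n\big(Y_i-f(X_i)\big)^2
\]
over non-decreasing $f$. Only its values at the $X_i$ are determined. They are the slopes of the greatest convex minorant (GCM) of the cumulative sums of the responses, taken in the order of the covariates.

The limit law of $\widehat f_n(x_0)$ was found by \citet{brunk} for a fixed function with a positive derivative at $x_0$. \citet{wright} extended it to functions that behave like a power of $|x-x_0|$; see also \citet{leurgans}. Theorem~2.2 of \citet{msk}, henceforth MSK, goes much further. It lets $f_{0,n}$ vary with $n$, provided a rescaling of $f_{0,n}$ around $x_0$ tends to some function $\psi$, and the drift in the limit is then a primitive of $\psi$. A different triangular array, for binary responses, is studied by \citet{kieffer}.

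Proofs of such results usually follow one of two routes. The first, due to \citet{rao}, is truncation. One shows that the GCM near $x_0$ is unlikely to change when distant data are discarded, passes to the limit on a bounded window, and then removes the window from the limit process. \citet{anevski} give a general scheme of this kind, and \citet{zhao} give an economical version for a positive derivative. MSK also take this route, in the only proof of their theorem known to us. They use nine lemmas, an auxiliary proposition, maximal inequalities for VC classes, and arguments from \citet{rao} and \citet{wright}.

The second route is the switch relation of \citet{groeneboom}, which turns the slope into the location of a minimum; see \citet{durot}, \citet{westling} and \citet{cattaneo}. Besides weak convergence of the local process, it requires tightness of that location, an argmax theorem, and continuity of the distribution function of the limiting location. \citet{hankato} work with the max-min formula and similarly localize its optimal window.

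\paragraph{Main contributions.}
We prove the theorem of MSK without controlling any window or minimizer. The rescaled cumulative sum diagram is exactly a random walk plus a convex function. About the walk we need only the invariance principle and one maximal inequality. The rest is an elementary argument about lines lying below a graph (Proposition~\ref{prop:slope}). It treats finite and infinite $\psi$ together, covers every monotone interpolation of the fitted values, and dispenses with the growth and continuity conditions that MSK impose on $\psi$.

Several ingredients have precedents. The closest is \citet[Lemma~2 and Proposition~4]{zhao}, who also combine a global bound on the noise with convexity of the drift. They use these to verify the hypothesis of a truncation lemma, for both the data and the limit, and that is the stage we remove. Invariance principles with a weight at infinity go back to \citet{muller}. The law of the iterated logarithm is used to exclude a corner of the GCM in \citet[Proposition~2 and Note~1]{anevski}. Passing from convergence of functions to convergence of slopes is a familiar idea in epi-convergence \citep{attouch,rw}. We use no result from these works.

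\paragraph{Necessity of a Condition on the Error Tails.}
MSK restrict only the first two conditional moments of the errors, and read literally their statement is false. Take $X\sim\mathrm{Unif}(-1,1)$, $f_{0,n}(x)=x$ and $x_0=0$. Let $\xi$ be independent of $X$, equal to $\pm n$ with probability $1/(2n^2)$ each and to $0$ otherwise. The variance is $1$, all their assumptions hold, and the asserted limit of $n^{1/3}\widehat f_n(0)$ is a scaled Chernoff distribution. But with probability at least $1-1/n$ every error vanishes and the LSE interpolates the data, so $\widehat f_n(0)=O_p(1/n)$.

What is missing is Lindeberg's condition, stated as \ref{A4} below. It follows from the conditional invariance principle that MSK invoke in proving their Lemma~C.7. Stating it therefore excludes no case in which their argument is valid (Proposition~\ref{prop:lindeberg}).

\paragraph{Organization.}
Section~\ref{sec:results} contains the theorem, some examples and the complete proof. Section~\ref{sec:discussion} has closing comments. Appendix~\ref{app:lindeberg} justifies our claims about Lindeberg's condition and is not needed for the proof of the theorem.

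\section{Results for the Isotonic LSE}\label{sec:results}

\subsection{Limiting Distribution of the LSE}

Fix $x_0\in\R$. In the following assumptions, $\overline\sigma,\sigma_0,h_0\in(0,\infty)$ are constants.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} For each $n$, the pairs $(X_i,Y_i)$ are independent and identically distributed, $f_{0,n}$ is non-decreasing, $\E[\xi_i|X_i]=0$, and $\E[\xi_i^2|X_i]=\sigma_n^2(X_i)\le\overline\sigma^2$. Whenever $\delta_n\to0$, we have $\sup_{|x-x_0|\le\delta_n}|\sigma_n^2(x)-\sigma_0^2|\to0$.
\item\label{A2} The law of $X_i$ has no atoms and has a density $h_n$ in a fixed neighborhood of $x_0$. Whenever $\delta_n\to0$, we have $\sup_{|x-x_0|\le\delta_n}|h_n(x)-h_0|\to0$.
\item\label{A3} For some $s_n\to\infty$ with $s_n/n\to0$ and every $c\in\R$,
\[
\psi_n(c):=\sqrt{n/s_n}\,\big(f_{0,n}(x_0+c/s_n)-f_{0,n}(x_0)\big)\to\psi(c)\in[-\infty,\infty].
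\]
The function $\psi$ is not identically zero, and it is finite at some $c\ne0$.
\item\label{A4} For all $c,\varepsilon>0$, we have $s_n\,\E\big[\xi_1^2\,\ind\{|\xi_1|>\varepsilon\sqrt{n/s_n},\ |X_1-x_0|\le c/s_n\}\big]\to0$.
\end{enumerate}
The function $\psi$ is non-decreasing with $\psi(0)=0$. Put $\Psi(t)=\int_0^t\psi(s)\,ds\in[0,\infty]$, where $\int_0^t=-\int_t^0$ for $t<0$.

The GCM of $F:\R\to(-\infty,\infty]$ is the pointwise supremum $G$ of the lines lying below $F$.\footnote{This is the largest convex function below $F$ whenever $F$ is lower semicontinuous and lies above some line, as it does here. Use supporting lines inside the convex hull of $\{F<\infty\}$, and steep lines at or beyond its endpoints.} Its one-sided derivatives $G'(0-)\le G'(0+)$ are taken in $[-\infty,\infty]$, and $\slGCM[F](0):=G'(0-)$. We write $B$ for a standard two-sided Brownian motion, and give $C(\R)$ the topology of locally uniform convergence.

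\begin{theorem}\label{thm:main}
Under \ref{A1}--\ref{A4},
\[
Z_n:=\sqrt{\frac{n}{s_n}}\,\frac{h_0}{\sigma_0^2}\big(\widehat f_n(x_0)-f_{0,n}(x_0)\big)
~\dto~\slGCM\big[B(t)+\Psi(h_0t/\sigma_0^2):t\in\R\big](0)
\]
as random variables in $[-\infty,\infty]$.
\end{theorem}

The proof is in Section~\ref{subsec:proof}.

\begin{remark}[Comparison of the assumptions]
Each of \ref{A1}--\ref{A3} follows from the assumption of MSK with the same label. Their (A3) asks in addition that $\psi_n(c_n)\to\psi(c)$ whenever $c_n\to c\neq0$, which forces $\psi$ to be continuous away from $0$. In place of $\psi\not\equiv0$, it has the growth condition $\limsup_{|c|\to\infty}|c(\psi(3c/2)-\psi(c))|=\infty$.
\end{remark}

\begin{remark}[Finiteness of the limit]
If $\psi$ is finite near $0$, then so is the GCM, and the limit is real-valued. If $\psi=-\infty$ on $(-\infty,0)$, then the GCM is infinite there and the limit is $-\infty$. If $\psi=\infty$ on $(0,\infty)$, the limit is $+\infty$, since the one-sided slopes agree by Proposition~\ref{prop:slope}. The last two cases occur in Example~2.3 of MSK when the two exponents differ.
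\end{remark}

\subsection{Applications of Theorem~\ref{thm:main}}

\begin{exmp}[Power behavior]
Let $f_{0,n}=f_0$ satisfy $|f_0(x)-f_0(x_0)|\sim A|x-x_0|^\theta$ as $x\to x_0$, with $A,\theta>0$. Then \ref{A3} holds with $s_n=n^{1/(2\theta+1)}$ and $\psi(c)=A\,\sgn(c)|c|^\theta$. This gives the limit of \citet{wright}.
\end{exmp}

\begin{exmp}[Bounded shapes with jumps]
Let $\psi(c)=\sgn(c)\ind\{|c|>0.1\}$ and $f_{0,n}(x)=\sqrt{s_n/n}\,\psi(s_n(x-x_0))$. MSK simulate this case in their Section~4.2, although it meets neither their continuity condition nor their growth condition. It satisfies \ref{A3}, so Theorem~\ref{thm:main} explains the agreement they observe.
\end{exmp}

\subsection{Comments on Lindeberg's Condition and Proof of Theorem~\ref{thm:main}}\label{subsec:proof}

The first proposition, proved in Appendix~\ref{app:lindeberg}, describes the status of \ref{A4}.

\begin{proposition}\label{prop:lindeberg}
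Assume \ref{A1}--\ref{A3}.
\begin{enumerate}
\item Condition \ref{A4} holds if the conditional laws of $\xi_1^2$ given $X_1=x$ are uniformly integrable over $n$ and over $x$ near $x_0$. This covers bounded conditional moments of order $2+\delta$, and errors $\sigma_n(X_i)e_i$ where $e_i$ has a fixed law and is independent of $X_i$.
\item Let $I_n$ be the interval with covariate probability $2c/s_n$ on each side of $x_0$, and let $\gamma_n$ be the number of $X_i$ in $I_n$. Suppose that for every $c>0$ the law of $\gamma_n^{-1/2}\sum_{X_i\in I_n}\xi_i$ given the covariates tends weakly to $N(0,\sigma_0^2)$ in probability. Then \ref{A4} holds.
\item Without \ref{A4}, the conclusion of Theorem~\ref{thm:main} can fail under the assumptions of MSK even if the law of $(X_1,Y_1)$ does not depend on $n$.
\end{enumerate}
\end{proposition}

The hypothesis of part~2 is the conditional invariance principle of MSK, evaluated at its final time. The second proposition is the core of our proof.

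\begin{proposition}\label{prop:slope}
Let $\phi_n,\phi:\R\to[-\infty,\infty]$ be non-random and non-decreasing, non-positive on $(-\infty,0)$ and non-negative on $(0,\infty)$, with $\phi_n\to\phi$ almost everywhere. Suppose that $\phi(-\infty)<\phi(\infty)$ and that $\phi$ is finite at some point other than $0$. Let $W_n\dto B$ in $C(\R)$, with
\[
K_n:=\sup_{t\in\R}\frac{|W_n(t)|}{(1+|t|)^{2/3}}=O_p(1).
\]
Let $G_n$ and $G$ be the GCMs of
\[
F_n(t)=W_n(t)+\int_0^t\phi_n(s)\,ds\qquad\text{and}\qquad F(t)=B(t)+\int_0^t\phi(s)\,ds.
\]
Then $G'(0-)=G'(0+)$ almost surely, and both $G_n'(0-)$ and $G_n'(0+)$ converge in distribution to this common value.
\end{proposition}

\begin{proof}
The pairs $(W_n,K_n)$ are tight, so every subsequence has a further subsequence that converges in distribution. By Skorokhod's representation we may take this convergence to be almost sure \citep[Theorems~5.1 and~6.7]{billingsley}. It is therefore enough to consider fixed paths such that $W_n\to B$ locally uniformly, $K_n\le K<\infty$ for all large $n$, and
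\begin{equation}\label{eq:lil}
\lim_{|t|\to\infty}\frac{B(t)}{t}=0,\qquad
\liminf_{t\to\pm\infty}B(t)=-\infty,\qquad
\liminf_{t\to0\pm}\frac{B(t)}{|t|}=-\infty .
\end{equation}
These three properties hold almost surely by the law of the iterated logarithm. All the hypotheses are preserved by the reflection $t\mapsto-t$.

If $\phi(-\infty)<a<\phi(\infty)$, then $F(t)-at\to\infty$ as $|t|\to\infty$. Since also $F\ge B$, some line lies below $F$, and $-\infty<G(0)\le F(0)=0$.

\medskip\noindent\emph{Step 1: $\liminf_n G_n(0)\ge G(0)$.}
Let the line $c+at$ lie below $F$, and let $\varepsilon>0$. It suffices to show that $c-\varepsilon+at$ lies below $F_n$ for all large $n$. If not, then along a subsequence
\begin{equation}\label{eq:violation}
F_n(t_n)<c-\varepsilon+at_n\qquad\text{with } t_n\to t^*\in[-\infty,\infty].
\end{equation}
If $t^*$ is finite, Fatou's lemma gives $F(t^*)\le\liminf_n F_n(t_n)\le c-\varepsilon+at^*$, a contradiction.

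Suppose that $t^*=\infty$. We have $a<\phi(\infty)$, since otherwise $B(t)\ge F(t)-at\ge c$ for all $t>0$, contrary to \eqref{eq:lil}. Choose $r>0$ with $\phi_n(r)\to\phi(r)>a$. By monotonicity, for large $n$,
\[
F_n(t_n)\ge(t_n-r)\phi_n(r)-K(1+t_n)^{2/3}.
\]
Hence $\liminf_n F_n(t_n)/t_n\ge\phi(r)>a$, which contradicts \eqref{eq:violation}. The case $t^*=-\infty$ follows by reflection.

\medskip\noindent\emph{Step 2: $\limsup_n G_n'(0+)\le G'(0+)$ and $\liminf_n G_n'(0-)\ge G'(0-)$.}
By reflection we need only the first inequality. Suppose that $G'(0+)<b<G_n'(0+)$ for infinitely many $n$. For these $n$,
\[
G_n(0)+bs\le F_n(s)\qquad\text{for all } s>0.
\]
Let $0<s<t$ with $F(t)<\infty$. At some $r\in(s,t)$ the sequence $\phi_n(r)$ has a finite limit, so $F_n(s)\to F(s)$ by bounded convergence. Step~1 now gives $G(0)+bs\le F(s)$. Letting $s\uparrow t$, we get $G(0)+bt\le F(t)$.

This last inequality is trivial where $F(t)=\infty$, and it holds for $t\le0$ because $G$ is convex and $G'(0-)<b$. So the line $G(0)+bt$ lies below $F$, and hence below $G$. This forces $G'(0+)\ge b$, a contradiction.

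\medskip\noindent\emph{Step 3: $G'(0-)=G'(0+)$.}
Otherwise there are $a\in\R$ and $\delta>0$ such that
\begin{equation}\label{eq:wedge}
F(t)-at\ge G(0)+\delta|t|\qquad\text{for all } t.
\end{equation}
If $G(0)=0$, then $B(t)/|t|\ge-|a|-|\phi(t)|$ for $t\neq0$. This contradicts \eqref{eq:lil} as $t\to0$ from a side on which $\phi$ is finite near $0$. If $G(0)<0$, then $F(t)-at\ge B(t)-at\ge G(0)/2$ on some interval $[-r,r]$ with $r>0$. Together with \eqref{eq:wedge}, this shows that the line
\[
G(0)+\min\{|G(0)|/2,\ \delta r\}+at
\]
lies below $F$, contrary to the definition of $G(0)$.

\medskip
Since $G_n'(0-)\le G_n'(0+)$, Steps~2 and~3 show that both slopes tend to $G'(0-)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{subsubsec:proof}

We use three textbook facts. In the last two, $\eta_1,\eta_2,\ldots$ are independent with mean zero, and $S_k=\eta_1+\dots+\eta_k$.
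\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} The $k$-th value of the isotonic least squares fit to $y_1,\dots,y_n$ is the slope on $(k-1,k)$ of the GCM of the polygon through the points $(j,y_1+\dots+y_j)$, $0\le j\le n$ \citep[Theorem~1.1]{bbbb}.
\item\label{F2} Let the $\eta_k$ depend on $n$, and let $m=m_n\to\infty$. Suppose that $\sum_{k\le mt}\E[\eta_k^2]\to t$ and $\sum_{k\le mt}\E[\eta_k^2\ind\{|\eta_k|>\varepsilon\}]\to0$ for all $t,\varepsilon>0$. Then the polygon through the points $(k/m,S_k)$, $k\ge0$, converges in distribution in $C[0,\infty)$ to Brownian motion (\citealp{prokhorov}; \citealp[Theorem~18.2]{billingsley}).
\item\label{F3} If $c_1\ge c_2\ge\dots>0$ and $\lambda>0$, then $\Pr(\sup_kc_k|S_k|>\lambda)\le\lambda^{-2}\sum_kc_k^2\,\E[\eta_k^2]$ \citep{hajek}.
\end{enumerate}
Set
\[
\kappa=\frac{h_0}{\sigma_0^2},\qquad m=\frac{\kappa h_0n}{s_n}\to\infty,\qquad \eta_i=\frac{\xi_i}{\sigma_0\sqrt m}.
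\]
Then $\kappa\sqrt{n/s_n}=\sqrt m/\sigma_0$, and this is the normalizing factor in $Z_n$.

\paragraph{The diagram.}
Label the ordered covariates by consecutive integers, so that
\[
\cdots<X_{(-1)}<X_{(0)}\le x_0<X_{(1)}<X_{(2)}<\cdots,
\]
and give $Y_{(k)}$ and $\eta_{(k)}$ the matching labels. For labels beyond the two ends of the sample, put $X_{(k)}=\pm\infty$ and $\eta_{(k)}=0$. With $\psi_n(\pm\infty):=\pm\infty$, define
\[
T_n(t)=s_n\big(X_{(\lceil mt\rceil)}-x_0\big),\qquad
\phi_n(t)=\kappa\,\psi_n(T_n(t)),\qquad
W_n(t)=m\int_0^t\eta_{(\lceil ms\rceil)}\,ds.
\]
The function $\phi_n$ is non-decreasing and has the signs required in Proposition~\ref{prop:slope}. Let $F_n$, $G_n$ and $K_n$ be as in that proposition.

Within the range of the sample, $F_n$ has slope $\sqrt m\,(Y_{(k)}-f_{0,n}(x_0))/\sigma_0$ on $((k-1)/m,k/m)$. Outside that range it is $+\infty$. By \ref{F1}, the corresponding slope of $G_n$ is $\sqrt m\,(\widehat f_n(X_{(k)})-f_{0,n}(x_0))/\sigma_0$. Since $\widehat f_n$ is monotone,
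\begin{equation}\label{eq:sandwich}
G_n'(0-)\le Z_n\le G_n'(0+)
\end{equation}
whenever there are covariates on both sides of $x_0$.

\paragraph{The covariates.}
Fix $c>0$. By \ref{A2}, the number of covariates within $c/s_n$ of $x_0$ on a given side is binomial with mean $(1+o(1))mc/\kappa$. Divided by $m$, it tends to $c/\kappa$ in probability, by Chebyshev's inequality. As $c$ is arbitrary, this gives the first of the following two limits in probability, for $t\ne0$ and $c,\varepsilon>0$:
\begin{equation}\label{eq:design}
T_n(t)\to\kappa t,\qquad
\sum_{i:\,|X_i-x_0|\le c/s_n}\E\big[\eta_i^2\ind\{|\eta_i|>\varepsilon\}\,\big|\,X_i\big]\to0.
\end{equation}
The second holds because the mean of the sum tends to $0$ by \ref{A4}.

Realize all the samples on one probability space. Every subsequence has a further subsequence along which, almost surely, \eqref{eq:design} holds for all rational $t,c,\varepsilon$, and hence by monotonicity for all real ones. By bounded convergence, it is thus enough to prove the theorem conditionally on a fixed sequence of designs satisfying \eqref{eq:design}. From now on $\phi_n$ is non-random, and the $\eta_{(k)}$ are independent with mean zero.

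Since $\psi_n$ is monotone and $T_n(t)\to\kappa t$, assumption \ref{A3} gives
\[
\phi_n(t)\to\phi(t):=\kappa\,\psi(\kappa t)
\]
at every continuity point $t\neq0$ of $\phi$, and so almost everywhere. By \ref{A3}, $\phi$ meets the conditions of Proposition~\ref{prop:slope}. Moreover, $\int_0^t\phi(s)\,ds=\Psi(\kappa t)$.

\paragraph{The errors.}
Fix $t>0$. By \eqref{eq:design}, the points $X_{(k)}$ with $|k|\le mt$ lie within $O(1/s_n)$ of $x_0$. So $m\,\E[\eta_{(k)}^2]\to1$ uniformly over these $k$, by \ref{A1}, and their Lindeberg sum tends to $0$, by \eqref{eq:design}. Applying \ref{F2} to the two independent halves of $W_n$ gives $W_n\dto B$ in $C(\R)$.

Between consecutive points $k/m$, the function $W_n$ is linear and $(1+|t|)^{2/3}$ is concave. So the supremum defining $K_n$ may be taken over these points. Applying \ref{F3} to each half, with $c_k=(1+k/m)^{-2/3}$, gives
\begin{equation}\label{eq:maximal}
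\Pr(K_n>\lambda)\le\frac{2\overline\sigma^2}{\sigma_0^2\lambda^2}\cdot\frac1m\sum_{k\ge1}\Big(1+\frac km\Big)^{-4/3}\le\frac{6\overline\sigma^2}{\sigma_0^2\lambda^2}.
\end{equation}
By Proposition~\ref{prop:slope}, both bounds in \eqref{eq:sandwich} converge in distribution to $\slGCM[B(t)+\Psi(\kappa t):t\in\R](0)$. Hence so does $Z_n$. \qed

\section{Discussion}\label{sec:discussion}

Localization can be avoided because of monotonicity. Once the slope of the drift exceeds that of a line at one point, it does so at all later points, and noise of sublinear growth cannot close the gap. Step~1 therefore needs information about $\phi_n$ at only one point on each side to handle the tails, and no growth condition on $\psi$ appears.

Independence of the errors was used only through \ref{F2} and \ref{F3}. Proposition~\ref{prop:slope} applies unchanged to dependent errors whose partial sums satisfy $W_n\dto B$ and $K_n=O_p(1)$. It also yields the symmetry that MSK use for inference. If $\Psi$ is even, then reflection preserves the law of $F$ and sends $G'(0-)$ to $-G'(0+)=-G'(0-)$.

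We have shown that \ref{A4} cannot be dropped, and that it is necessary for the conditional invariance principle. We do not know whether it is also necessary for the conclusion of Theorem~\ref{thm:main} itself.

\appendix
\section{Proof of Proposition~\ref{prop:lindeberg}}\label{app:lindeberg}

\begin{enumerate}
\item The quantity in \ref{A4} is at most
\[
s_n\Pr(|X_1-x_0|\le c/s_n)\sup_{|x-x_0|\le c/s_n}\E\big[\xi_1^2\ind\{|\xi_1|>\varepsilon\sqrt{n/s_n}\}\,\big|\,X_1=x\big].
\]
The factor before the supremum tends to $2ch_0$ by \ref{A2}, and the supremum tends to $0$ by uniform integrability.

\item The count $\gamma_n$ is binomial with mean $4cn/s_n$, so $s_n\gamma_n/n\to4c$ in $L^2$. Given any subsequence, pass to a further one along which this limit and the assumed conditional convergence both hold almost surely. By \ref{A1}, the conditional variances of the summands $\gamma_n^{-1/2}\xi_i$ add up to $\sigma_0^2+o(1)$, and the largest of them tends to $0$. For independent centered summands with these properties, convergence of the sum to $N(0,\sigma_0^2)$ implies Lindeberg's condition. This is Feller's converse \citep[Theorem~5.12]{kallenberg}. Hence, for every $\varepsilon>0$,
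\[
\frac{s_n}{n}\sum_{X_i\in I_n}\E\big[\xi_i^2\ind\{|\xi_i|>\varepsilon\sqrt{n/s_n}\}\,\big|\,X_i\big]\to0
\]
in probability along the full sequence. The left side is at most $\overline\sigma^2s_n\gamma_n/n$, which is bounded in $L^2$, so its mean also tends to $0$. By \ref{A2}, $I_n$ eventually contains all points within $c/(h_0s_n)$ of $x_0$. As $c$ is arbitrary, \ref{A4} follows.

\item Let $X\sim\mathrm{Unif}(-1,1)$, $f_{0,n}(x)=x$ and $x_0=0$. Given $X=x\neq0$, let $\xi$ equal $\pm x^{-2}$ with probability $x^4/2$ each, and $0$ otherwise. The conditional variance is $1$, and the assumptions of MSK hold with $s_n=n^{1/3}$ and $\psi(c)=c$.

We use the notation of Section~\ref{subsubsec:proof}. Neither \eqref{eq:maximal} nor the first limit in \eqref{eq:design} relied on \ref{A4}. Thus $K_n=O_p(1)$ and $\phi_n(\pm1)\to\pm1/4$ in probability. For $|t|>1$,
\[
F_n(t)\ge(|t|-1)\min\{\phi_n(1),-\phi_n(-1)\}-K_n(1+|t|)^{2/3}.
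\]
So for each $\varepsilon>0$ there is $R>1$ such that, for large $n$, we have $F_n\ge0$ outside $[-R,R]$ with probability at least $1-\varepsilon$.

The expected number of $i$ with $|X_i|\le n^{-1/4}$ and $\xi_i\ne0$ is $n^{-1/4}/5$. Since $T_n(\pm R)=O_p(1)$, it follows that $W_n=0$ on $[-R,R]$ with probability tending to one. Hence, with probability tending to one, $F_n\ge0$ everywhere and the two errors adjacent to $0$ vanish. On that event $G_n(0)=F_n(0)=0$, so $G_n\le F_n$ gives
\[
F_n'(0-)\le G_n'(0-)\le G_n'(0+)\le F_n'(0+).
\]
By \eqref{eq:sandwich}, this means that $X_{(0)}\le\widehat f_n(0)\le X_{(1)}$. Therefore $Z_n\to0$ in probability, whereas $\slGCM[B(t)+t^2/8:t\in\R](0)$ has a scaled Chernoff distribution, which is not degenerate. \qed
\end{enumerate}

\end{document}
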